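# Resolution Limits of Multisensor Image Reconstruction: Displacement Errors, Mixed Noise and Near-Optimality of the env$_{\ell^1}$/TV Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L\times L$ array of shifted sensors is built to multiply the resolution of one sensor by $L$. We determine, up to a factor $\sqrt{\log L}$, the gain that is possible in the Bose-Boo model (square pixels, no optical blur) for scenes with bounded total variation per pixel. The gain is the reciprocal of the minimax mean absolute error, measured in windows of fixed size modulo the patterns that square pixels cannot detect. Suppose that there is no Gaussian noise and that the displacement errors can reach half a high-resolution pixel. Then the gain has order $L$ if these errors are known and uniformly random, $L^{2/3}$ if they are known but arbitrary, $L^{1/2}$ if they are unknown, independent and symmetric, and $L^{1/3}$ if they are unknown and arbitrary. Gaussian noise of fixed variance reduces all four orders to $L^{1/4}$. Independent symmetric impulses of any fixed density below one change none of them. The convex env$_{\ell^1}$/TV model attains all these orders, on a sufficiently fine grid and with parameters chosen from the noise and displacement levels. The bounds are uniform in the image size. For scenes with known reference strips they hold for the ordinary mean absolute error.

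**Key words.** High-resolution image reconstruction, displacement error, env$_{\ell^1}$/TV model, mixed noise, minimax rate.

## 1. Introduction

In the multisensor system of Bose and Boo [2], $L^2$ low-resolution (LR) sensors view one scene. Their nominal offsets form a grid whose mesh is $1/L$ of a pixel, and each sensor may miss its offset by up to half a mesh. Long, Lu, Shen and Xu [16] proposed to compute a high-resolution (HR) image from such data, under mixed Gaussian and impulse noise, by the env$_{\ell^1}$/TV model. Its fidelity term is the Moreau envelope of the $\ell^1$-norm, a rescaled Huber function [10], and its penalty is the total variation (TV). They proved that a fixed-point proximity algorithm converges to a minimizer. This leaves open how close the minimizer is to the scene, and whether another method could come closer.

The limits of HR reconstruction have been studied through the ambiguity and conditioning of the linear system [1, 14] and through Cramér-Rao bounds [19]. The effect of displacement errors on preconditioned iterations is analyzed in [18]. Their effect on the interlacing of band-limited images is analyzed in [3]. More recently, sparse one-dimensional signals were shown to be recoverable from a box convolution [7]. Large gains were obtained experimentally with TV [15], and several coprime pixel sizes were shown to make the problem well posed [8]. None of these works gives matching upper and lower error bounds for a class of scenes with edges.

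The closest statistical result is due to del Álamo and Munk [5]. They obtain nearly minimax rates over functions of bounded variation for inverse problems in Gaussian white noise, using a multiscale fidelity term. Their operators must have a wavelet-vaguelette decomposition. The transfer function of a square pixel is anisotropic and vanishes on lines, and already in one dimension such zeros change the problem [12]. For impulse noise, Hohage and Werner [9] prove convergence rates for $L^1$ fitting as the corrupted set shrinks. Neither theory includes displaced samples.

Our first contribution is the order of the smallest possible error for scenes with bounded TV per pixel. The error is a mean absolute error, taken in windows modulo the null space of the pixel. Let $\sigma$ be the Gaussian noise level, $\varepsilon\le\frac12$ the bound on the displacement errors in HR pixels, and $\beta$ the density of impulses with arbitrary laws. Symmetric impulses of a fixed density $r<1$ may be present as well. Assume $\beta\le(1-r)/3$. Then the minimax error lies between constant multiples of $\min\{\rho,1\}$ and $\rho\sqrt{\log L}$, where

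$$\rho:=\frac1L+\Big(\frac\sigma L\Big)^{1/4}+(\beta\sigma)^{1/3}+\delta \tag{1}$$

and $\delta$ is given in Table 1.

TABLE 1. The displacement term. In case (UR) we assume $\beta=0$.

| Case | Displacement errors | $\delta$ | Order of $1/\rho$ for $\sigma=0$, $\varepsilon=\frac12$ |
|---|---|---|---|
| (KR) | known, independent, uniform on $[-\frac12,\frac12]^2$ | $0$ | $L$ |
| (KA) | known, arbitrary | $(\varepsilon/L^2)^{1/3}$ | $L^{2/3}$ |
| (UR) | unknown, independent, symmetric | $(\varepsilon/L^2)^{1/4}$ | $L^{1/2}$ |
| (UA) | unknown, arbitrary | $(\varepsilon/L)^{1/3}$ | $L^{1/3}$ |

The Gaussian term in (1) is what the formula of [5] would give for an operator smoothing by two derivatives. The displacement terms appear to be new. The second row shows that errors within the Bose-Boo tolerance can cost a power of $L$ even when they are known exactly and there is no noise.

Our second contribution is that the env$_{\ell^1}$/TV model attains the upper bound in all four cases, on a fine grid and with an a priori rule for both of its parameters. It does not need to locate the impulses or to estimate unknown displacements.

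Sections 2 and 3 describe the observation model and the optimization model. Section 4 proves a sampling inequality for displaced arrays, which is used in section 5 to bound the reconstruction error. Section 6 contains the lower bounds. The main theorem and its consequences are collected in section 7, and section 8 concludes.

## 2. The Bose-Boo Formulation and the Reconstruction Error

We take the side of an LR pixel as the unit of length. Let $N\ge1$, $L\ge3$, $Q:=[0,1]^2$ and $\Omega:=(0,N+1)^2$. A *pixel* is a square $n+Q$ with $n\in\{0,\dots,N\}^2$. For a fixed $v>0$, the class of scenes is

$$\mathcal U:=\{u:\Omega\to[0,1]\ :\ \|u\|_{\rm TV}\le vN^2\},\qquad \|u\|_{\rm TV}:=|\partial_xu|(\Omega)+|\partial_yu|(\Omega).$$

A sensing unit placed at $x\in[0,N]^2$ measures $Ku(x):=\int_{x+Q}u$. No boundary condition is imposed.

The sensor $p\in\{0,\dots,L-1\}^2$ has nominal offset $\theta_p:=(p+(\frac12,\frac12))/L$ and true offset $\Theta_p:=\theta_p+e_p/L$, with $|e_p|_\infty\le\frac12$. Thus $\Theta_p$ lies in the square $Q_p$ of side $1/L$ centered at $\theta_p$. The observations are

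$$c_{n,p}=Ku(n+\Theta_p)+\eta_{n,p},\qquad n\in\{0,\dots,N-1\}^2. \tag{2}$$

For $0\le\varepsilon\le\frac12$ we consider four cases.

- **(KR)** The $e_p$ are known, independent and uniform on $[-\frac12,\frac12]^2$.
- **(KA)** The $e_p$ are known and deterministic, with $|e_p|_\infty\le\varepsilon$.
- **(UR)** The $e_p$ are unknown and independent, $|e_p|_\infty\le\varepsilon$, and $e_p$ has the same law as $-e_p$.
- **(UA)** The $e_p$ are unknown and deterministic, with $|e_p|_\infty\le\varepsilon$.

Given the displacement errors, the $\eta_{n,p}$ are independent with laws

$$\alpha\,N(0,\sigma^2)+r\,S_{n,p}+\beta\,O_{n,p},\qquad \alpha:=1-r-\beta . \tag{3}$$

The law $S_{n,p}$ is symmetric about zero and does not depend on the random displacements. The law $O_{n,p}$ is arbitrary and may depend on $e_p$. Both are unknown, may depend on the scene, and need have no moments. Throughout we assume

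$$\sigma\ge0,\qquad 0\le r<1,\qquad 0\le\beta\le(1-r)/3,\qquad \beta=0\ \text{ in case (UR)}. \tag{4}$$

In particular, $\alpha\ge\frac23(1-r)\ge2\beta$.

The scenes $\frac12\pm a\sin 2\pi x$ produce identical data for every array. The error must therefore be measured modulo such patterns, unless more is known about the scene (see Corollary 7.2). Fix an integer $m$ with $2\le m\le N+1$. A *window* $W$ is a block of $m\times m$ pixels. Let $\mathcal N(W)$ be the space of those $g\in L^1(W)$ whose integral over every square $x+Q\subset W$ vanishes. We define

$$\mathcal E(z):=\operatorname*{mean}_{W}\ \inf_{g\in\mathcal N(W)}\|z-g\|_{L^1(W)},\qquad \mathcal R:=\inf_{\tilde u}\ \sup\ \mathbb E\,\mathcal E(\tilde u-u).$$

The mean is over all windows. The infimum in $\mathcal R$ is over all measurable functions of the data, which include the $e_p$ in the known cases. The supremum is over $u\in\mathcal U$, the laws (3), and the displacements or displacement laws allowed in the case considered.

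Replacing a scene by its means over squares of side $h$ causes an error $O(h)$. We therefore read $\mathcal R$ as an effective pixel size and $1/\mathcal R$ as the gain in resolution.

All constants $c,C,C_0,\dots$ are positive and depend only on $m$, $v$ and $r$. The letters $\xi_p$ denote independent uniform random signs, independent of everything else.

## 3. The Optimization Model and Its Parameters

Let $\ell:=\mathrm{env}_{\tau|\cdot|}$. That is, $\ell(t)=t^2/(2\tau)$ for $|t|\le\tau$, and $\ell(t)=|t|-\tau/2$ otherwise. The model uses the offsets $X_p:=\Theta_p$ in the known cases and $X_p:=\theta_p$ in the unknown cases.

Choose an integer $M\ge L^3$. Let $\mathcal W$ be the set of images $\Omega\to[0,1]$ that are constant on the squares of the grid $M^{-1}\mathbb Z^2$. The reconstruction is any measurable choice of

$$u^*\in\arg\min_{w\in\mathcal W}\Big\{\frac1{L^2}\sum_{n,p}\ell\big(Kw(n+X_p)-c_{n,p}\big)+\mu\|w\|_{\rm TV}\Big\}. \tag{5}$$

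This is the box-constrained env$_{\ell^1}$/TV model of [16] on a finer grid, and it has the form solved by Algorithm 1 there.

Put $\bar\sigma:=\sigma+\varepsilon/L$ in case (UR), and $\bar\sigma:=\sigma$ otherwise. Define

$$\rho_*:=\rho+\frac{\sqrt{\log L}}L+\Big(\frac{\bar\sigma\sqrt{\log L}}L\Big)^{1/4},$$

so that $\rho\le\rho_*\le C\rho\sqrt{\log L}$. For a sufficiently large constant $C_0\ge1$, we choose

$$s:=C_0\rho_*,\qquad \tau:=C_0\bar\sigma+s^3,\qquad \mu:=s^6/\tau . \tag{6}$$

## 4. A Sampling Inequality for Displaced Arrays

In this section we bound $\mathcal E(z)$ by the samples of $Kz$ and the total variation of $z$. We work on one unit square at a time.

A function on $Q$ is identified with its extension to $\mathbb T:=(\mathbb R/2\mathbb Z)^2$ that is even in each variable. We write $\|\cdot\|_1$ for the $L^1$-norm on $\mathbb T$ and for the total mass of a signed measure. Set

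$$[F]:=\|F_{xx}\|_1+\|F_{yy}\|_1+\|F_{xxy}\|_1+\|F_{xyy}\|_1,$$

$$\|F\|_*:=\|F\|_1+\|F_x\|_1+\|F_y\|_1+\|F_{xy}\|_1 .$$

Let $\mathcal F$ be the space of continuous $F$ with $[F]<\infty$. Convolution with a mollifier that is even in each variable does not increase $[F]$ or $\sup|F|$, and the mollified functions converge uniformly. It therefore suffices to prove the estimates on $\mathcal F$ below for smooth $F$.

**Lemma 4.1.** *Let $z$ be a bounded function of bounded variation on $\Omega$, and let $F^n:=Kz(n+\cdot)|_Q$ for $n\in\{0,\dots,N-1\}^2$. Then*

$$\sum_n[F^n]\le C_1\|z\|_{\rm TV},\qquad \mathcal E(z)\le CN^{-2}\sum_n\|F^n\|_* .$$

*Proof.* Consider $n=0$. By approximation we may assume that $z$ is smooth on $[0,2]^2$. On $Q$ we have

$$F_x(x,y)=\int_{(x,y)+Q}z_x,\qquad F_{xy}(x,y)=\int_x^{x+1}\big(z_x(t,y+1)-z_x(t,y)\big)\,dt .$$

Differentiation in $x$ bounds the $L^1(Q)$-norms of $F_{xx}$ and $F_{xxy}$ by $C\|z_x\|_{L^1([0,2]^2)}$. Reflection adds to these derivatives measures on the lines $x=0$ and $x=1$, with densities $\pm2F_x$ and $\pm2F_{xy}$. The displayed formulas give the same bound for their masses. Exchanging $x$ and $y$ and summing over $n$ proves the first inequality.

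For the second, translate a window to $W=[0,m]^2$. For $f\in W^{1,1}(0,m-1)$ define

$$Ef(x):=f(0)+\sum_{j=1}^{\lfloor x\rfloor}f'(x-j),\qquad 0\le x<m .$$

Then $\int_0^1Ef=f(0)$ and $Ef(x+1)-Ef(x)=f'(x)$. Hence $\int_x^{x+1}Ef=f(x)$.

Apply $E$ in both variables to $Kz$, and call the result $\tilde z$. We obtain $z-\tilde z\in\mathcal N(W)$ and $\|\tilde z\|_{L^1(W)}\le C\sum\|F^n\|_*$, where the sum is over $n\in\{0,\dots,m-2\}^2$. There are at least $N^2/m^2$ windows, and each $n$ is used by at most $m^2$ of them. This proves the claim. □

Let $I_1$ and $I_2$ denote piecewise linear interpolation at the nodes $(\mathbb Z+\frac12)/L$, in $x$ and in $y$ respectively.

**Lemma 4.2.** *Let the $X_p$ be fixed points with $|X_p-\theta_p|_\infty\le\kappa/L$, where $\kappa\le\frac12$. For smooth $F\in\mathcal F$ put $G:=I_1I_2F$. Then*

$$[G]\le C[F],\qquad \|F-G\|_*\le CL^{-1}[F],\qquad \sum_p|(F-G)(X_p)|\le C\kappa[F]. \tag{7}$$

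*Moreover, with probability at least $1-L^{-3}$, all such $F$ satisfy*

$$\Big|\sum_p\xi_p(F-G)(X_p)\Big|\le C\kappa\sqrt{\frac{\log L}L}\ [F]. \tag{8}$$

*Proof.* On the circle, the derivative of the interpolant $If$ is obtained by averaging $f'$ between consecutive nodes. Therefore

$$\|(If)''\|_1\le\|f''\|_1,\qquad \|If\|_{W^{1,1}}\le C\|f\|_{W^{1,1}},\qquad \|f-If\|_{W^{1,1}}\le CL^{-1}\|f''\|_1 .$$

We apply these bounds in each variable and use

$$F-G=(1-I_1)F+(1-I_2)I_1F. \tag{9}$$

This gives $[I_1F]\le C[F]$ and the first two bounds in (7).

For the remaining bounds it suffices to treat the first term of (9). The second is handled in the same way, with the variables exchanged and $I_1F$ in place of $F$.

Write $p=(i,j)$ and $X_p=(x_p,y_p)$. The Peano formula for linear interpolation reads

$$(1-I_1)F(X_p)=-\int g_p(t)F_{xx}(t,y_p)\,dt .$$

Here $g_p$ is a tent function with its peak at $x_p$, supported between the two nodes adjacent to $x_p$. Its height is at most the distance from $x_p$ to the nearer node, so $0\le g_p\le\kappa/L$.

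For fixed $i$, the numbers $y_{(i,j)}$ are nondecreasing in $j$. The supremum and the variation of $F_{xx}(t,\cdot)$ are at most $C\int(|F_{xx}|+|F_{xxy}|)(t,y)\,dy$. Each $t$ lies in the support of some $g_{(i,j)}$ for at most three values of $i$. Summation by parts in $j$ therefore gives, for any numbers $a_p$,

$$\Big|\sum_pa_p\,(1-I_1)F(X_p)\Big|\le C[F]\max_{i,k,t}\Big|\sum_{j\le k}a_{(i,j)}\,g_{(i,j)}(t)\Big| .$$

If $|a_p|\le1$, the maximum is at most $\kappa$. This proves the last bound in (7).

Each of the $L^2$ partial sums is piecewise linear in $t$, with at most $L+3$ breakpoints that do not depend on the $a_p$. For $a_p=\xi_p$, Hoeffding's inequality and a union bound show that the maximum is at most $C(\kappa/L)\sqrt{L\log L}$ with probability at least $1-\frac12L^{-3}$. This proves (8). □

From now on $\kappa:=\varepsilon$ in case (KA), and $\kappa:=0$ otherwise. In case (KR) the offsets are random and Lemma 4.2 will not be used. Define

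$$D(F):=\begin{cases}\int_Q|F|&\text{in case (KR)},\\[2pt] L^{-2}\sum_p|F(X_p)|&\text{otherwise},\end{cases}\qquad D_s(F):=D(F)+s^3[F].$$

In every case $D(F)=L^{-2}\sum_p\mathbb E|F(X_p)|$ for a fixed $F$. We shall assume that

$$\sqrt{\log L}/L\le s\le1,\qquad \kappa/L^2\le s^3. \tag{10}$$

**Proposition 4.3.** *Under* (10)*, every $F\in\mathcal F$ satisfies $\|F\|_*\le Cs^{-2}D_s(F)$. Outside case* (KR)*, the interpolant $G$ of a smooth $F$ also satisfies*

$$\|G\|_1+s^3[G]\le CD_s(F). \tag{11}$$

*Proof.* By the Poincaré inequality on the circle, the first derivatives of $F$, $F_x$, $F_y$ and $F_{xy}$ all have mass at most $C[F]$. Let $F_s$ be the mollification of $F$ at scale $s$. Then $\|F-F_s\|_*\le Cs[F]$ and $\|F_s\|_*\le Cs^{-2}\|F\|_1$. Hence

$$\|F\|_*\le Cs^{-2}\big(\|F\|_1+s^3[F]\big). \tag{12}$$

This settles case (KR).

In the other cases, $G$ is bilinear on each quarter of $Q_p$. Equivalence of norms on bilinear polynomials gives $|G(\theta_p)-G(X_p)|\le C\kappa L\int_{Q_p}|\nabla G|$. Thus

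$$\|G\|_1\le\frac4{L^2}\sum_p|G(\theta_p)|\le\frac4{L^2}\sum_p|G(X_p)|+\frac{C\kappa}L\|\nabla G\|_1 .$$

Comparison with difference quotients of step $h$ shows that $\|\nabla G\|_1\le4h^{-1}\|G\|_1+h[G]$. Take $h$ to be a large constant times $1/L$, and absorb the resulting multiple of $\|G\|_1$ into the left side. By (7),

$$\|G\|_1\le C\big(D(F)+\kappa L^{-2}[F]\big).$$

Now (11) follows from (10). Finally, apply (12) to $G$ and use $\|F-G\|_*\le Cs[F]$. □

## 5. Error Analysis

We first estimate the correlation of a blurred image with random signs. As in the analysis of TV denoising in [11], we transfer derivatives to the image and bound the filtered noise uniformly. Because the pixel is anisotropic, the low frequencies are taken to be a hyperbolic cross. Put

$$\lambda:=\frac{\sqrt{\log L}}{Ls}.$$

Under (10) we have $\lambda\le1$ and $\lambda s^3\ge L^{-3}$.

**Lemma 5.1.** *Assume* (10)*. Let the $U_p$ be independent and uniform on $Q_p$, and let $\varphi_p:Q_p\to[-1,1]$ be fixed measurable functions. With probability at least $1-L^{-3}$, all $F\in\mathcal F$ satisfy*

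$$\Big|L^{-2}\sum_p\xi_p\varphi_p(U_p)F(U_p)\Big|\le C\lambda\big(\|F\|_1+s^3[F]\big).$$

*Proof.* Let $\partial^{(1)},\dots,\partial^{(4)}$ be the derivatives in $[F]$. Let $P_a(k)$, $k\in\mathbb Z^2$, be their Fourier multipliers, and put $\Lambda:=(\sum_a|P_a|^2)^{1/2}$. If $|k_1|\ge|k_2|$, then $\Lambda(k)\ge ck_1^2(1+|k_2|)$, and the symmetric bound holds if $|k_2|\ge|k_1|$. Hence, for $R\ge1$,

$$\#\{k:\Lambda(k)\le R\}\le C\sum_{1\le j\le CR^{1/3}}(R/j)^{1/2}\le CR^{2/3}. \tag{13}$$

Let $h_0$ be the convolution kernel with multiplier $s^3\mathbf 1_{\{\Lambda\le s^{-3}\}}$. For $1\le a\le4$, let $h_a$ have multiplier $\overline{P_a}\Lambda^{-2}\mathbf 1_{\{\Lambda>s^{-3}\}}$. These kernels are real, and

$$F=s^{-3}h_0*F+\sum_{a=1}^4h_a*\partial^{(a)}F. \tag{14}$$

All five multipliers are bounded in modulus by $\min\{s^3,1/\Lambda\}$. Summing over dyadic ranges of $\Lambda$ with the help of (13), we find

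$$\|h_a\|_\infty\le Cs,\qquad \|h_a\|_2^2\le Cs^4 .$$

Since $\sum_{k\ne0}|k|^{1/2}/\Lambda(k)<\infty$, the kernels are Hölder continuous of order $\frac12$, uniformly in $s$.

Let $Y_a(t):=L^{-2}\sum_p\xi_p\varphi_p(U_p)h_a(U_p-t)$. The summands are independent, centered and bounded by $CsL^{-2}$. Their variances add up to at most $Cs^4L^{-2}$. By Bernstein's inequality,

$$|Y_a(t)|\le C\Big(\frac{s^2\sqrt{\log L}}L+\frac{s\log L}{L^2}\Big)\le C\lambda s^3$$

with probability at least $1-L^{-18}$. Take a union bound over the five kernels and a grid of mesh $L^{-6}$ in $\mathbb T$. Hölder continuity extends the bound to all $t$, with an additional error $CL^{-3}\le C\lambda s^3$. Substituting (14) proves the lemma. □

**Lemma 5.2.** *Assume* (10)*, and let $\mathcal F_1:=\{F\in\mathcal F:\sup|F|\le1\}$. There is a constant $C_2\ge1$ such that, in all four cases,*

$$\mathbb E\sup_{F\in\mathcal F_1}\Big\{L^{-2}\sum_p\xi_pF(X_p)-C_2\lambda D_s(F)\Big\}\le CL^{-3}.$$

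*Proof.* All normalized random sums below are bounded by a constant. An exceptional event of probability $L^{-3}$ therefore contributes at most $CL^{-3}$. In case (KR), apply Lemma 5.1 with $\varphi_p=1$.

In the other cases write $F=(F-G)+G$. By (10) we have $\kappa L^{-3/2}\le(\kappa/L^2)^{2/3}\le s^2$. Thus (8) bounds the contribution of $F-G$ by $C\lambda s^3[F]$, outside an event of probability $L^{-3}$.

Consider a quarter of $Q_p$ that contains $X_p$. On bilinear polynomials, evaluation at $X_p$ equals integration over this quarter against a function bounded by $CL^2$. Hence there are functions $|\varphi_p|\le1$, independent of $F$, and an absolute constant $C'$ such that

$$G(X_p)=C'\,\mathbb E\big[\varphi_p(U_p)G(U_p)\big].$$

By Jensen's inequality, moving this expectation outside the supremum can only increase the result. Lemma 5.1 applied to $G$, together with (11), completes the proof. □

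The next lemma bounds the expected fidelity from below. The ability of the Huber loss to tolerate a majority of oblivious outliers is known in linear regression [6].

**Lemma 5.3.** *Let $\eta$ have the conditional law* (3) *given $e_p$. Let $b=d+b'$, where $d$ and $b'$ are functions of $e_p$ and $d$ is symmetric. Suppose that $\sigma^2+\mathbb Ed^2\le\tau^2/4$ and $\mathbb E|b'|\le B$. If $\gamma\ge0$ and*

$$\gamma':=2\gamma+\beta+B/\tau\le3\alpha/4,$$

*then, for all $t\in\mathbb R$,*

$$J(t):=\mathbb E\big[\ell(t-b-\eta)-\ell(b+\eta)\big]\ge2\gamma|t|-\frac{4\tau\gamma'^2}{3\alpha}.$$

*Proof.* The hypotheses are invariant under a change of sign, so let $t\ge0$. The function $\ell'$ is odd, nondecreasing, bounded by one and $1/\tau$-Lipschitz. The sum $\ell'(t-y)+\ell'(t+y)$ is nonnegative for every $y$. If $|y|\le\tau$, it is at least $\min\{t/\tau,2\}$.

In $J'(t)=\mathbb E\,\ell'(t-b-\eta)$ we remove $b'$, at a cost of at most $B/\tau$. We then treat the three components of (3) separately.

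- In the Gaussian component, $d+\eta$ is symmetric. By Chebyshev's inequality it lies in $[-\tau,\tau]$ with probability at least $\frac34$.
- In the second component, $d+\eta$ is symmetric, so the contribution is nonnegative.
- The third component contributes at least $-\beta$.

Consequently

$$J'(t)-2\gamma\ge\tfrac38\alpha\min\{t/\tau,2\}-\gamma'.$$

The right side is nonnegative for $t\ge t_0:=8\tau\gamma'/(3\alpha)$. Its integral over $[0,t_0]$ is $-4\tau\gamma'^2/(3\alpha)$. Since $J(0)=0$, the result follows. □

We also use the following contraction inequality [17, Lemma 5]. If the $f_p$ are real functions on a set, $A$ is any real function on that set, and the $\psi_p:\mathbb R\to\mathbb R$ are 1-Lipschitz, then

$$\mathbb E\sup_F\Big\{\sum_p\xi_p\psi_p(f_p(F))-A(F)\Big\}\le\mathbb E\sup_F\Big\{\sum_p\xi_pf_p(F)-A(F)\Big\}. \tag{15}$$

Keeping a negative term inside the supremum follows the offset method of [13].

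**Theorem 5.4.** *Assume* (4)*, and let $C_0$ be a sufficiently large constant. In each of the four cases, for every $u\in\mathcal U$, the solution of* (5) *with the parameters* (6) *satisfies*

$$\mathbb E\,\mathcal E(u^*-u)\le C\min\{\rho_*,1\}.$$

*Proof.* The error never exceeds $m^2$, so we may assume $s\le1$. Then (10) holds. Let $u^\circ\in\mathcal W$ consist of the means of $u$ over the grid squares. Then

$$\|u^\circ\|_{\rm TV}\le vN^2,\qquad \|u-u^\circ\|_{L^1(\Omega)}\le vN^2L^{-3},\qquad |Ku-Ku^\circ|\le2L^{-3}. \tag{16}$$

The first two bounds are standard properties of cell averages. The last holds because whole grid squares cover all of $x+Q$ except an area of at most $2/M$.

Set $c_1:=\min\{(1-r)/24,\,1/(2C_1)\}$ and $\gamma:=c_1s^3/\tau$. Then $2\gamma\le\alpha/8$ and $\gamma s^3=c_1\mu$. Moreover,

$$\frac{\tau\lambda}{s^3}=\frac{C_0\bar\sigma\sqrt{\log L}}{Ls^4}+\frac{\sqrt{\log L}}{Ls}\le C_0^{-3}+C_0^{-1}.$$

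For large $C_0$ we therefore have

$$\gamma\ge2C_2\lambda,\qquad \mu\ge\lambda s^3\ge L^{-3}. \tag{17}$$

*Step 1: the modeling error.* Let $b_{n,p}:=Ku(n+\Theta_p)-Ku^\circ(n+X_p)$. We show that it has a decomposition as in Lemma 5.3, with deterministic bounds $B_{n,p}$ such that

$$B_{n,p}\le\alpha\tau/8,\qquad L^{-2}\sum_{n,p}B_{n,p}^2\le CN^2s^6. \tag{18}$$

The function $f:=Ku$ is 1-Lipschitz in each variable. In cases (KR) and (KA), take $d=0$ and $B_{n,p}=2L^{-3}$. In case (UA), take $d=0$ and $B_{n,p}=2L^{-3}+2\varepsilon/L$. In all three cases $B_{n,p}\le4s^3/C_0^3$, which gives (18).

In case (UR), write $x:=n+\theta_p$ and take

$$d:=\tfrac12\big(f(x+e_p/L)-f(x-e_p/L)\big).$$

This variable is symmetric, and $|d|\le2\varepsilon/L$. We can take $B_{n,p}:=2L^{-3}+A_{n,p}$, where

$$A_{n,p}:=\tfrac12\sup_{|h|_\infty\le\varepsilon/L}|f(x+h)+f(x-h)-2f(x)|\le\frac{2\varepsilon}L\le\frac{2\tau}{C_0}.$$

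Since $|f_{xy}|\le2$, this second difference is within $4\varepsilon^2/L^2$ of the sum of the horizontal and vertical second differences. The horizontal one is at most $\varepsilon/L$ times the variation of $f_x$ on the open horizontal midline of $n+Q_p$.

On a whole line of height $y$, the variation of $f_x$ is at most twice the mass of $|\partial_xu|$ in the strip between heights $y$ and $y+1$. The strips that occur overlap at most $L$ times. The same argument applies in the vertical direction, so $\sum_{n,p}A_{n,p}\le C\varepsilon N^2$. Using $s^4\ge\varepsilon/L^2$, we obtain

$$L^{-2}\sum_{n,p}A_{n,p}^2\le CN^2\varepsilon^2L^{-3}\le CN^2s^6 .$$

This proves (18). In all cases $\sigma^2+\mathbb Ed^2\le4\bar\sigma^2\le\tau^2/4$ once $C_0\ge4$.

*Step 2: the expected fidelity.* For a fixed $F\in\mathcal F_1$ define

$$\mathcal L_n(F):=L^{-2}\sum_p\big[\ell(F(X_p)-b_{n,p}-\eta_{n,p})-\ell(b_{n,p}+\eta_{n,p})\big],$$

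and let $\bar{\mathcal L}_n(F)$ be its expectation. We apply Lemma 5.3 to each summand, conditionally on $e_p$ in case (KR). This is allowed because $\gamma'\le\alpha/8+\alpha/2+\alpha/8$.

By (4) we have $\beta\bar\sigma=\beta\sigma$, and so $\tau\beta\le2s^3$. Hence $\tau\gamma'\le C(s^3+B_{n,p})$. In view of (18), there are numbers $a_n$, independent of $F$, such that

$$\bar{\mathcal L}_n(F)\ge2\gamma D(F)-a_n,\qquad \sum_na_n\le CN^2\mu . \tag{19}$$

*Step 3: the fluctuations.* Let

$$Z_n:=\sup_{F\in\mathcal F_1}\big\{\bar{\mathcal L}_n(F)-\mathcal L_n(F)-\gamma D_s(F)\big\}.$$

For fixed $n$, the summands of $\mathcal L_n$ come from different sensors and are independent. The functional $D_s$ is not random, and $\ell$ is 1-Lipschitz. Symmetrization, followed by (15), (17) and Lemma 5.2, gives

$$\mathbb EZ_n\le2\,\mathbb E\sup_{F\in\mathcal F_1}\Big\{L^{-2}\sum_p\xi_pF(X_p)-\tfrac\gamma2D_s(F)\Big\}\le CL^{-3}\le C\mu. \tag{20}$$

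No independence between different $n$ is needed.

*Step 4: the minimizer.* Put $z:=u^*-u^\circ$, and define $F^n\in\mathcal F_1$ as in Lemma 4.1. Comparing $u^*$ with $u^\circ$ in (5), we get

$$\sum_n\mathcal L_n(F^n)+\mu\|z\|_{\rm TV}\le2\mu vN^2 .$$

By (19) and the definition of $Z_n$,

$$\mathcal L_n(F^n)\ge\gamma D_s(F^n)-2\gamma s^3[F^n]-a_n-Z_n .$$

Lemma 4.1 and the choice of $c_1$ give $2\gamma s^3\sum_n[F^n]\le\mu\|z\|_{\rm TV}$. Therefore

$$\gamma\sum_nD_s(F^n)\le2\mu vN^2+\sum_n(a_n+Z_n).$$

By (19) and (20), $\mathbb E\sum_nD_s(F^n)\le CN^2\mu/\gamma\le CN^2s^3$. Lemma 4.1 and Proposition 4.3 now yield $\mathbb E\,\mathcal E(z)\le Cs$. Finally, (16) gives $\mathcal E(u-u^\circ)\le CL^{-3}$. □

The proof also covers two variants of the setting.

- The set $\mathcal W$ enters only through the box constraint and (16). If the scene is itself piecewise constant on the HR grid, as in the discrete model of [16], one may minimize on that grid and take $u^\circ=u$.
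- The symmetry of an impulse $\eta$ is used only to show that $\mathbb E\,\ell'(t-d-\eta)$ has the sign of $t$. This also holds if $|\eta|\ge2\tau$ and both signs are equally likely given $e_p$. Theorem 5.4 therefore covers balanced salt-and-pepper noise whose saturation levels lie at least $2\tau$ outside the range of the scene.

## 6. Lower Bounds

In this section we show that no method can remove any term of (1). We construct scenes from potentials whose values the sensors read directly.

Call the pixel $n+Q$ *active* if both coordinates of $n$ are odd. For each active $n$, take a potential $V^n\in C_c^\infty((0,1)^2)$ with $|V^n_{xxy}|+|V^n_{xyy}|\le C$. Define

$$u:=\tfrac12+aV^n_{xy}(\cdot-n)\ \text{ on each active pixel},\qquad u:=\tfrac12\ \text{ elsewhere}. \tag{21}$$

For a small constant $a\in(0,1]$ we have $u\in\mathcal U$. Each set $n+\{0,1\}^2$ contains exactly one active index $n'$, and integration gives

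$$Ku(n+\theta)=\tfrac12\pm aV^{n'}(\theta),\qquad\theta\in Q. \tag{22}$$

The sign depends only on $n$.

For a window $W$ with lower left corner $n$, and for $\theta\in Q$, put

$$\Delta_Wz(\theta):=\sum_{i,j\in\{0,1\}}(-1)^{i+j}z\big(n+\theta+(i,j)\big)=(Kz)_{xy}(n+\theta).$$

This operator annihilates $\mathcal N(W)$. Therefore

$$\mathcal E(z)\ge\operatorname*{mean}_W\|\Delta_Wz\|_{L^1(Q)},\qquad \Delta_Wu=\pm aV^{n'}_{xy}\ \text{ for the scenes (21)}. \tag{23}$$

Divide $Q^*:=[\frac14,\frac34]^2$ into $k^2$ squares $R_j$ of side $t:=1/(2k)$, with lower left corners $o_j$. Fix a nonzero $\varphi\in C_c^\infty((0,1)^2)$ with $0\le\varphi\le1$. For $\omega\in\{0,1\}^{k^2}$ define

$$H_\omega:=t^3\sum_j\omega_j\,\varphi\big((\cdot-o_j)/t\big).$$

We write $H$ for this function when all $\omega_j=1$. The third derivatives of $H_\omega$ are uniformly bounded. The mixed derivative of each bump has $L^1$-norm $ct^3$. We also fix $\chi\in C_c^\infty((0,1)^2)$ with $\chi=1$ on $[\frac18,\frac78]^2$.

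We use the following form of Assouad's argument [20, Chapter 2].

**Lemma 6.1.** *Let $V^n=V_0+H_{\omega^n}$, where $V_0$ is a fixed potential and the $\omega^n$ are uniformly distributed and either independent or all equal. Let $T_j^n$ be the total variation distance between the laws of the data for the two values of $\omega_j^n$, averaged over the other bits. If $k^{-2}\sum_jT_j^n\le\frac12$ for every active $n$, then $\mathcal R\ge ct$.*

*Proof.* Fix a window $W$ and its active index $n'$. The two possible restrictions of $\Delta_Wu$ to $R_j$ are at $L^1$-distance $ct^3$. By the triangle inequality, every estimator satisfies

$$\mathbb E\|\Delta_W(\tilde u-u)\|_{L^1(R_j)}\ge\tfrac12ct^3(1-T_j^{n'}).$$

Sum over $j$ and apply (23). □

**Theorem 6.2.** *Under* (4)*, in each of the four cases, $\mathcal R\ge c\min\{\rho,1\}$.*

*Proof.* For each positive term $\rho_i$ in (1), choose $k$ so that $t$ is comparable to a sufficiently small constant times $\min\{\rho_i,1\}$. It suffices to prove $\mathcal R\ge ct$ each time.

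Unless stated otherwise, we take $S_{n,p}=O_{n,p}=N(0,\sigma^2)$, and $e_p=0$ outside case (KR). If two admissible configurations with scenes $u$ and $u'$ give the same law of the data, then $\mathcal R\ge\frac12\mathcal E(u-u')$.

*Step 1: the number of sensors.* Take $V_0=0$ and independent $\omega^n$. Let $\nu_j$ be the number of offsets $\Theta_p$ in the interior of $R_j$, so that $\sum_j\nu_j\le L^2$. By (22), the bit $\omega_j^n$ has no effect when $\nu_j=0$. Hence

$$k^{-2}\sum_jT_j^n\le L^2/k^2=4L^2t^2 .$$

Lemma 6.1 applies for $t\le c/L$.

*Step 2: Gaussian noise.* Use the same scenes. One bit changes at most $4\nu_j$ means, each by at most $t^3$. Pinsker's inequality gives $T_j^n\le\mathbb E\sqrt{\nu_j}\,t^3/\sigma$. Therefore $k^{-2}\sum_jT_j^n\le2Lt^4/\sigma$, and Lemma 6.1 applies for $t^4\le c\sigma/L$.

*Step 3: arbitrary impulses.* We use the standard contamination argument, as in [4]. Compare the potentials $0$ and $H$, with $t^3\le\beta\sigma$. Given the displacements, the two Gaussian laws $P$ and $P'$ of a reading are at total variation distance at most $\beta$. We have

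$$(1-\beta)\big(P+(P'-P)_+\big)=(1-\beta)\big(P'+(P-P')_+\big).$$

The measures added to $(1-\beta)P$ and $(1-\beta)P'$ have equal masses, at most $\beta$. Complete both to mass $\beta$ by a common measure. This defines admissible laws $O_{n,p}$ under which the two scenes give the same law of the data. By (23), their distance is at least $ct$.

*Step 4: case (KA).* Let $t^3\le\varepsilon/L^2$, and use on every active pixel the potential

$$V(x,y):=L^{-2}\chi(x,y)\sin(2\pi Lx)+H(x,y).$$

It is admissible, because $\partial_x^2\partial_y$ and $\partial_x\partial_y^2$ differentiate the sine at most twice.

If $\theta_p\notin Q^*$, then $V(\theta_p)=0$, and we put $e_p=0$. If $\theta_p\in Q^*$, consider the points $\theta_p\pm(\varepsilon/(2L),0)$. There the first term of $V$ equals $\mp L^{-2}\sin\pi\varepsilon$. Since $\sin\pi\varepsilon\ge2\varepsilon$ and $0\le H\le\varepsilon/L^2$, the function $V$ changes sign between these points. We place $\Theta_p$ at a zero of $V$ on the segment joining them.

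By (22), this array gives the same data for $V$ as for the constant scene $\frac12$. On $Q^*$ we have $V_{xy}=H_{xy}$. By (23), the two scenes are at distance at least $ct$.

*Step 5: case (UA).* Let $V_0(x,y):=x\,\chi(x,y)$ and $\Phi_\omega(x,y):=(x+H_\omega(x,y),\,y)$. Since $H_\omega$ is supported in $Q^*$ and $0\le H_\omega\le\frac18$, we have

$$V_0+H_\omega=V_0\circ\Phi_\omega . \tag{24}$$

Hence the potential $V_0+H$ with $e_p=0$ gives the same data as $V_0$ with $e_p=(LH(\theta_p),0)$. These errors are admissible if $t^3\le\varepsilon/L$. The two scenes are again at distance at least $ct$.

*Step 6: case (UR).* Here $t^4\le c\varepsilon/L^2$. By Step 1 we may assume $t\ge1/L$. Use the potential $V_0+H_\omega$ of Step 5, with the same $\omega$ on all active pixels. Let the errors be horizontal, with density $\varepsilon^{-1}\cos^2(\pi e/(2\varepsilon))$ on $[-\varepsilon,\varepsilon]$.

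By (22) and (24), the data are obtained from the independent points $\Phi_\omega(\Theta_p)$ by a random mechanism that does not involve $\omega$. It suffices to compare the laws of these points. We use the Hellinger distance, the $L^2$-distance between square roots of densities. It dominates the total variation distance, and its square is subadditive over products.

Fix $p$, and let $q^2$ be the density of the first coordinate of $\Theta_p$, with $q\ge0$. Then $q\in H^1(\mathbb R)$ and $\|q'\|_2=\pi L/(2\varepsilon)$. On the horizontal line through $\theta_p$, the map $\Phi_\omega$ acts as a diffeomorphism $\phi$ with

$$|\phi(x)-x|\le t^3,\qquad |\phi'(x)-1|\le Ct^2\le\tfrac12 .$$

The Hellinger distance is invariant under $\phi^{-1}$. The distance between the laws of $\Phi_\omega(\Theta_p)$ and $\Theta_p$ is therefore

$$\big\|q-(q\circ\phi)\sqrt{\phi'}\big\|_2\le C\big(t^3\|q'\|_2+t^2\big)\le Ct^3L/\varepsilon .$$

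Changing $\omega_j$ affects only the sensors whose square $Q_p$ meets $R_j$. There are at most $(Lt+2)^2\le9L^2t^2$ of them. The triangle inequality and subadditivity give

$$T_j^n\le C\cdot Lt\cdot t^3L/\varepsilon=CL^2t^4/\varepsilon\le\tfrac12 .$$

Lemma 6.1 completes the proof. □

## 7. The Limits of High-Resolution Image Reconstruction

We can now state the main result.

**Theorem 7.1.** *Consider the observation model* (2)–(4) *in any of the cases* (KR)*,* (KA)*,* (UR) *and* (UA)*, with $L\ge3$ and $2\le m\le N+1$. Let $u^*$ solve the* env$_{\ell^1}$/TV *model* (5) *with the parameters* (6)*. Then*

$$c\min\{\rho,1\}\ \le\ \mathcal R\ \le\ \sup\,\mathbb E\,\mathcal E(u^*-u)\ \le\ C\min\{\rho_*,1\},$$

*where $\rho$ is given by* (1) *and $\rho_*\le C\rho\sqrt{\log L}$. The supremum is the one defining $\mathcal R$, and the constants depend only on $m$, $v$ and $r$.*

*Proof.* Combine Theorems 5.4 and 6.2. □

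A little information about the background removes the invisible patterns. We call $\Gamma$ a *reference set* if it is a union of full rows and full columns of pixels, and each window has one of its rows and one of its columns in $\Gamma$. For $m=N+1$, the row and the column of index zero form a reference set.

**Corollary 7.2.** *Assume the hypotheses of Theorem 7.1.*

(i) *Let $\Gamma$ be a known reference set whose rows and columns have even indices. Restrict $\mathcal U$ and $\mathcal W$ to the images equal to $\frac12$ on $\Gamma$. Then Theorem 7.1 holds with $\mathcal E(z)$ replaced by $N^{-2}\|z\|_{L^1(\Omega)}$.*

(ii) *If $u\in\mathcal U$ vanishes on some reference set, which need not be known, then the unmodified model* (5) *satisfies*

$$N^{-2}\,\mathbb E\|u^*-u\|_{L^1(\Omega)}\le C\min\{\rho_*,1\}.$$

*Proof.* In both cases $z:=u^*-u$ is nonnegative on $\Gamma$. Let $g\in\mathcal N(W)$. Since $g$ has integral zero on each pixel,

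$$\|z\|_{L^1(\Gamma\cap W)}=\int_{\Gamma\cap W}(z-g)\le\|z-g\|_{L^1(W)} .$$

Hence $\|g\|_{L^1(\Gamma\cap W)}\le2\|z-g\|_{L^1(W)}$.

The mixed differences of $g$ with integer steps vanish. On any pixel of $W$, the function $g$ is therefore a signed sum of its translates from three pixels of $\Gamma\cap W$. It follows that $\|z\|_{L^1(W)}\le C\|z-g\|_{L^1(W)}$, and so $N^{-2}\|z\|_{L^1(\Omega)}\le C\mathcal E(z)$.

Theorem 5.4 now gives both upper bounds. Its proof applies in (i) because $u^\circ=\frac12$ on $\Gamma$. For the lower bound in (i), the scenes (21) equal $\frac12$ on $\Gamma$, and $\mathcal E(z)\le CN^{-2}\|z\|_{L^1(\Omega)}$ for every $z$. □

Theorem 7.1 has three direct consequences for the design of an array.

- For $\sigma=0$ and fixed $\varepsilon>0$, the bounds in cases (KA) and (UA) match without a logarithm. The gains have exact orders $L^{2/3}$ and $L^{1/3}$.
- To have $\rho=O(1/L)$, one needs $\sigma=O(L^{-3})$. One also needs $\varepsilon=O(L^{-1})$ in case (KA), and $\varepsilon=O(L^{-2})$ in the two unknown cases. These conditions are also sufficient.
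- In case (UR) with $\sigma\ge\varepsilon/L$, the rate $\rho$ has the same order as for an array with no displacement errors.

## 8. Conclusion

For scenes with bounded total variation per pixel, we have determined within a factor $\sqrt{\log L}$ how the number of sensors, the mixed noise and the displacement errors limit reconstruction in the Bose-Boo model. The env$_{\ell^1}$/TV model reaches this limit in each of the four displacement cases.

The results concern square pixels without optical blur. They bound the mean absolute error, taken modulo invisible patterns unless a reference set is present. The constants have not been optimized, so the theorems describe growth in $L$ and give no numerical prediction for small arrays. We leave open the removal of the logarithm, a data-driven choice of the parameters, and the rate in case (UR) with $\beta>0$.
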